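# Exact High-Confidence Learning Complexity of Pursuit-Type and Rank-Driven Learning Automata

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Rajaraman and Sastry bounded the time after which the pursuit algorithm, with confidence $1-\delta$, gives probability above $1-\epsilon$ to the best of $r$ actions, when the two largest mean rewards differ by at least $\theta$. We determine how far any change of the updating rule can lower such bounds as $\delta\to0$. We consider stationary environments with responses in $[0,1]$, and automata that observe only the first $q$ places in the ranking of the sample means. Pursuit is the case $q=1$. For all fixed $r$, $q$, $\theta<1$ and $\epsilon\le1/2$, we find the exact coefficient of $\ln(1/\delta)$ in the least possible number of iterations. Up to a factor between $1-\theta^2$ and $1$, it is $(1+\sqrt{r-1})^2/(2\theta^2)$ for $q=1$ and $S_r/(2\theta^2)$ for the whole ranking, where $S_1=2$ and $S_{j+1}=S_j^2/(S_j-1)$. We also prove that $S_r$ is the optimal constant in the error exponent among all automata, whatever they observe, if the automaton knows its deadline but must serve every $\theta$.**

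## I. Introduction

A pursuit automaton keeps the sample mean of the rewards of each action and moves its action probabilities toward the action with the largest mean, which we call the leader. Rajaraman and Sastry [1] proposed a PAC-style measure of its speed. They called the difference $\theta$ between the two largest mean rewards the *size* of a problem. Their bounds for the continuous and discretized algorithms are at least of order $rN\ln(rN)$, where $N\approx2\theta^{-2}\ln(4/\delta)$. Martin and Tilak [2] later found a gap in the existing convergence proofs for pursuit, and Zhang *et al.* [3] gave a new finite time analysis of the discretized algorithm.

Both algorithms of [1] use the responses only through the identity of the leader. This suggests asking what the best rule with that information can achieve, and what is gained by seeing more of the ranking.

For unrestricted algorithms, the order $r\theta^{-2}\ln(1/\delta)$ is known from the bandit literature [4], [5], and Hassidim *et al.* [6] studied the constant as $r\to\infty$. For fixed $r$, write the error exponent as $2\theta^2/C$. Uniform sampling guarantees $C=2r$. Imbens *et al.* [8] analyzed all schedules of the successive rejects algorithm [7] for Gaussian responses; see also [9]. Optimizing their guarantee, at variance $1/4$, gives $C=r+1+H_{r-1}$, where $H_n$ is the harmonic number. For unknown gaps, Komiyama *et al.* [10] gave a variational upper bound on the exponent and an optimal but intractable algorithm. That upper bound is known to be attainable within a factor of two [11]. These works do not give the optimal $C$ explicitly for $r\ge3$.

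Our results concern stationary environments with responses in $[0,1]$, fixed $r$, and $\epsilon\le1/2$.

1. For automata that see only the first $q$ places of the ranking, and for every $\theta\in(0,1)$, we prove lower and upper bounds on the number of iterations whose ratio tends to one as $\delta\to0$ (Theorems 3.1 and 4.1). The lower bound also holds for the mean stopping time.
2. For arbitrary automata that know the deadline but not $\theta$, the least possible $C$ is exactly $S_r=r+\ln r+O(1)$ (Theorem 5.1). It is smaller than $r+1+H_{r-1}$ for every $r\ge3$.

The optimal algorithm combines successive rejects with the explore-first greedy procedure of Li *et al.* [12], to which it reduces when $q=1$. Its new ingredient is that retired actions act as a floor: an active action is retired as soon as it falls below one of them. The analysis of the greedy phase is related to the boundary-crossing argument of [12], and our two-sample rate function is of the kind used in [13]. The lower bound in Theorem 5.1 applies the change of measure of [10] to means at widely separated scales, a device also used by Goldberger [14].

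Section II sets up the problem. Sections III and IV prove the lower and upper bounds, and Section V treats arbitrary automata. Section VI compares the constants, and Section VII concludes.

## II. Problem Formulation

### A. Automata of Order $q$

There are $r\ge2$ actions. A problem $\pi$ assigns to action $i$ an i.i.d. sequence of responses in $[0,1]$ with mean $d_i$. The sequences are independent, and the $n$-th choice of an action returns the $n$-th term of its sequence. The optimal action $m$ is unique, and the size of the problem is

$$\theta(\pi)=d_m-\max_{i\ne m}d_i .$$

For $0<\theta<1$, let $\Omega_\theta$ be the class of problems of size at least $\theta$. Responses in $[0,M]$ are covered by replacing $\theta$ with $\theta/M$.

After $k$ responses, $Y_i(k)$ is the number of choices of action $i$ and $\hat d_i(k)$ is the average of its responses, called its estimate. The next action is drawn from the probability vector $\mathbf p(k)$. All randomization by the automaton comes from a *seed* independent of the responses.

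Actions are ranked by decreasing estimate, with ties going to the smaller index. The first in the ranking is the leader, $\ell(k)$.

*Definition 2.1:* Let $1\le q\le r-1$. An automaton is of *order $q$* if it begins by choosing each action once and thereafter $\mathbf p(k)$ depends only on the seed, the past actions, and the ordered lists of the $q$ top-ranked actions at instants $r,\dots,k$.

The algorithms CPursuit and DPursuit of [1], with the initial responses counted in the estimates, are of order $1$. They remain so under any step size schedule that adapts to the past leaders. Successive rejects is of order $r-1$, which amounts to seeing the whole ranking. Rules that read the response directly, such as reward-inaction pursuit, are covered only by Section V.

### B. Learning Complexity

Let $K_q(\epsilon,\delta,\theta)$ be the least $K$ for which some automaton of order $q$ satisfies

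$$\operatorname{Prob}\{p_m(k)>1-\epsilon\}>1-\delta\qquad\forall k\ge K,\ \forall\pi\in\Omega_\theta. \tag{2.1}$$

*Remark 2.1:* The automaton may be tuned to $\epsilon$, $\delta$ and $\theta$. In [1], one value of $K$ is asked to serve all sufficiently small step sizes $\mu$. We require only one tuning, so our lower bounds apply to that formulation as well.

### C. The Exponent

Let $\operatorname{kl}(y,d)$ be the relative entropy between Bernoulli laws with means $y$ and $d$. Its second derivative in $y$ is $1/(y(1-y))$, so

$$2(y-d)^2\le \operatorname{kl}(y,d)\le\frac{2(y-d)^2}{1-4a^2}, \tag{2.2}$$

where the upper bound holds if $y$ and $d$ are within $a<1/2$ of $1/2$. For $s,t\ge0$ define

$$h(s,t)=\inf_{0<d<1-\theta,\ 0<y<1}\{s\operatorname{kl}(y,d)+t\operatorname{kl}(y,d+\theta)\},\qquad g(s,t)=\frac{st}{s+t},$$

with $g(0,0)=0$. For a vector $\mathbf w$, write $W_j=w_1+\dots+w_j$. Let $u(j)=\min\{j-1,q\}$. The exponent that governs automata of order $q$ is

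$$E=E_{r,q}(\theta)=\max_{\mathbf w}\ \min_{2\le j\le r}h(W_{u(j)},w_j), \tag{2.3}$$

where $\mathbf w$ ranges over probability vectors. Finally, put

$$S_1=2,\qquad S_{j+1}=\frac{S_j^2}{S_j-1},$$

$$C_{r,q}=B+\frac{(r-q)B}{B-1},\qquad\text{where } B=\max\{S_q,\ 1+\sqrt{r-q}\}. \tag{2.4}$$

In particular, $C_{r,1}=(1+\sqrt{r-1})^2$ and $C_{r,r-1}=S_r$.

*Lemma 2.1:* The function $h$ is concave, symmetric, continuous, homogeneous of degree one, and nondecreasing in each argument. Moreover,

$$2\theta^2g\le h\le\frac{2\theta^2}{1-\theta^2}\,g. \tag{2.5}$$

*Proof:* An infimum of linear functions with nonnegative coefficients is concave, homogeneous and nondecreasing. The substitution $(d,y)\mapsto(1-\theta-d,1-y)$ gives symmetry.

The minimum of $sx^2+t(\theta-x)^2$ is $\theta^2g(s,t)$ and is attained in $[0,\theta]$. Hence (2.2) gives (2.5), with $d=(1-\theta)/2$ for the upper bound. Continuity follows from concavity in the open quadrant and from (2.5) on the axes. □

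Call a probability vector *regular* if $w_1\ge\dots\ge w_r>0$ and $w_{q+1}=\dots=w_r$.

*Lemma 2.2:*

i) The maximum in (2.3) is positive and is attained at a regular vector.

ii) If $h$ is replaced by $g$ in (2.3), the maximum is $1/C_{r,q}$ and is attained at a regular vector.

*Proof:* i) Positivity follows from (2.5). Let $\mathbf w$ be a maximizer. Its entries are positive, since $h$ vanishes on the axes. Set

$$v_j=\min_{i\le j}w_i\quad(2\le j\le q),\qquad v_j=\min_{i\le r}w_i\quad(j>q),\qquad v_1=1-\sum_{j\ge2}v_j .$$

Then $\mathbf v$ is regular, and its partial sums satisfy $V_i\ge W_i$.

Fix $j\ge2$ and let $i$ attain the minimum defining $v_j$. If $i\ge2$, then $u(i)\le u(j)$, so

$$h(V_{u(j)},v_j)\ge h(W_{u(i)},w_i)\ge E.$$

If $i=1$, we use $v_1\ge w_1+w_2-v_2\ge w_2$ to get

$$h(V_{u(j)},v_j)\ge h(w_2,w_1)=h(w_1,w_2)\ge E.$$

Thus $\mathbf v$ is also a maximizer.

ii) By homogeneity, the reciprocal of the maximum is the least value of $W_r$ over nonnegative vectors with $g(W_{u(j)},w_j)\ge1$ for all $j\ge2$. These constraints say that

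$$W_{u(j)}>1,\qquad w_j\ge\frac{W_{u(j)}}{W_{u(j)}-1}.$$

For $2\le j\le q$ they give $W_j\ge W_{j-1}^2/(W_{j-1}-1)$. The function $x^2/(x-1)$ is at least $4$ on $(1,\infty)$ and increases on $[2,\infty)$. Hence $W_q\ge S_q$ when $q\ge2$.

The remaining constraints give

$$W_r\ge W_q+\frac{(r-q)W_q}{W_q-1}.$$

The right side is convex in $W_q>1$ and is least at $W_q=1+\sqrt{r-q}$, which is at least $S_1$. Therefore $W_r\ge C_{r,q}$, including when $q=1$.

Equality holds for the feasible vector

$$w_1=B-S_q+2,\qquad w_j=\frac{S_{j-1}}{S_{j-1}-1}\ \ (2\le j\le q),\qquad w_j=\frac B{B-1}\ \ (j>q). \tag{2.6}$$

It is regular after division by $C_{r,q}$. □

## III. Automata of Order $q$: Lower Bound

While the ranking stays fixed, the automaton cannot tell whether a trailing action is far behind or only just behind. We exploit this by comparing a noisy problem with a noiseless one.

Let $\pi_0$ be the problem in which action $1$ always returns $1$ and action $i\ge2$ always returns $(1-\theta)/i$. It belongs to $\Omega_\theta$, and its ranking is always $1,2,\dots,r$. The next two lemmas estimate the probability that another problem imitates it.

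*Lemma 3.1:* Let $d,x\in(0,1)$, let $\gamma>0$, and let $I$ be an open interval containing $x$. There are a distribution on $[0,1]$ with mean $d$ and a constant $c>0$ such that the running averages $\bar X_s$ of an i.i.d. sample satisfy, for every $n$,

$$\operatorname{Prob}\{\bar X_s\in I\text{ for all }s\le n\}\ge c\,e^{-n(\operatorname{kl}(x,d)+\gamma)}.$$

*Proof:* Let a response equal $x$ with probability $\eta$, and otherwise be Bernoulli with mean $b=(d-\eta x)/(1-\eta)$. Its mean is $d$. Choose $\eta>0$ so small that $b\in(0,1)$ and

$$\operatorname{kl}(x,b)-\ln(1-\eta)\le\operatorname{kl}(x,d)+\gamma/2 .$$

Put $\Lambda=\ln\frac{x(1-b)}{b(1-x)}$. Choose $\xi>0$ with $\xi|\Lambda|\le\gamma/2$ and $[x-\xi,x+\xi]\subset I$.

Let $T_s$ denote the partial sums of a Bernoulli$(x)$ sequence. By the strong law, there is an integer $N$ such that, with probability at least $1/2$,

$$|T_s-sx|\le\xi(s+N)\quad\text{for all }s .$$

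Let $G_n$ be the set of binary strings of length $n$ that obey this inequality for $s\le n$. For such a string, the ratio of its Bernoulli$(b)$ probability to its Bernoulli$(x)$ probability is

$$e^{-n\operatorname{kl}(x,b)-(T_n-nx)\Lambda}\ge e^{-n\operatorname{kl}(x,b)-\gamma(n+N)/2}.$$

If the first $N$ responses equal $x$ and the next $n$ form a string in $G_n$, then the first $N+n$ running averages lie in $I$. This event has probability at least

$$\tfrac12\,\eta^N(1-\eta)^n\,e^{-n\operatorname{kl}(x,b)-\gamma(n+N)/2},$$

which proves the lemma with $c=\frac12\eta^Ne^{-\gamma N/2}$. □

*Lemma 3.2:* Consider a sequence of automata of order $q$, times $k_n\to\infty$, and events $F_n$ determined by the information available to the $n$-th automaton at time $k_n$. Suppose that $\operatorname{Prob}_{\pi_0}(F_n)\ge c_0>0$. For every $\gamma>0$ there is a problem $\pi\in\Omega_\theta$ in which action $1$ is not optimal and

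$$\operatorname{Prob}_\pi(F_n)\ge e^{-(E+4\gamma)k_n}\quad\text{for infinitely many }n.$$

*Proof:* Under $\pi_0$ the run is a function of the seed. There are at most $(k_n+1)^r$ possible count vectors at time $k_n$. Hence there are a vector $\mathbf t^{(n)}$ and a set $Z_n$ of seeds, of probability at least $c_0(k_n+1)^{-r}$, on which $F_n$ occurs under $\pi_0$ with counts $\mathbf t^{(n)}$. Pass to a subsequence along which $\mathbf t^{(n)}/k_n\to\mathbf w$.

By (2.3), some $j\ge2$ has $h(W_u,w_j)\le E$, where $u=u(j)$. Choose $d\in(0,1-\theta)$ and $y\in(0,1)$ with

$$W_u\operatorname{kl}(y,d)+w_j\operatorname{kl}(y,d+\theta)<E+\gamma .$$

Let $D=\{1,\dots,u\}\cup\{j\}$. Set $d_i=d$ for $i\le u$ and $d_j=d+\theta$. Choose points $x_1>\dots>x_u>x_j$ in $(0,1)$ so close to $y$ that

$$\sum_{i\in D}w_i\operatorname{kl}(x_i,d_i)<E+2\gamma. \tag{3.1}$$

Surround them by disjoint open intervals $I_i$, all bounded away from zero.

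Define $\pi$ as follows. For $i\in D$, action $i$ has the distribution given by Lemma 3.1 for $d_i,x_i,I_i,\gamma$. For $i\notin D$, it always returns $\kappa/i$, where $0<\kappa<\min\{d,\inf I_j\}$. This problem has size $\theta$ and optimal action $j$.

Suppose that the seed is in $Z_n$ and that, for each $i\in D$, the first $t_i^{(n)}$ running averages of action $i$ lie in $I_i$. As long as the counts do not exceed $\mathbf t^{(n)}$, the observed list is $(1,\dots,q)$. Indeed, if $j>q$, actions $1,\dots,q$ occupy the highest intervals in that order. If $j\le q$, actions $1,\dots,j$ do so, and the constant actions follow in order of index.

By induction on time, the actions and lists agree with those under $\pi_0$ up to time $k_n$. Thus $F_n$ occurs. By independence, for some $c'>0$ not depending on $n$,

$$\operatorname{Prob}_\pi(F_n)\ge c'(k_n+1)^{-r}\exp\Big(-\sum_{i\in D}t_i^{(n)}\big(\operatorname{kl}(x_i,d_i)+\gamma\big)\Big).$$

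The lemma now follows from (3.1). □

*Theorem 3.1:* Fix $r\ge2$, $1\le q\le r-1$ and $\theta\in(0,1)$.

i) For $0<\epsilon\le1/2$,

$$\liminf_{\delta\to0}\frac{K_q(\epsilon,\delta,\theta)}{\ln(1/\delta)}\ge\frac1E .$$

ii) For each $\delta$, let an automaton of order $q$ use its information to stop at a time $\tau_\delta$ and name an action. Suppose that it names the optimal action with probability above $1-\delta$ throughout $\Omega_\theta$. Then, for every $0<c<1/E$,

$$\operatorname{Prob}_{\pi_0}\{\tau_\delta\le c\ln(1/\delta)\}\to0\quad\text{as }\delta\to0 .$$

In particular, its mean stopping time under $\pi_0$ is at least $(1-o(1))\ln(1/\delta)/E$.

*Proof:* Fix $0<c<1/E$ and choose $\gamma>0$ with $c(E+4\gamma)<1$. Given $\delta_n\to0$, put $k_n=\lfloor c\ln(1/\delta_n)\rfloor$. Then $e^{-(E+4\gamma)k_n}>\delta_n$.

i) Suppose that $K_q(\epsilon,\delta_n,\theta)\le k_n$ for all $n$, and take automata that achieve this. The events $F_n=\{p_1(k_n)>1-\epsilon\}$ have probability above $1-\delta_n$ under $\pi_0$. Lemma 3.2 gives a problem in $\Omega_\theta$ with $m\ne1$ in which $F_n$ has probability above $\delta_n$ for some $n$. On $F_n$ we have $p_m(k_n)<\epsilon\le1-\epsilon$, contradicting (2.1).

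ii) If the assertion fails, then along some sequence $\delta_n\to0$ the event of stopping by $k_n$ and naming action $1$ has $\pi_0$-probability bounded away from zero. Lemma 3.2 then gives a problem in $\Omega_\theta$ in which a wrong action is named with probability above $\delta_n$. □

*Remark 3.1:* No ties occur in the runs used above, so the theorem holds for every tie-breaking rule.

## IV. Automata of Order $q$: Upper Bound

### A. The Ranked Pursuit Algorithm

The parameters are integer quotas $n_1\ge\dots\ge n_r\ge1$ and a deadline $K\ge n_1+\dots+n_r+r$.

*Algorithm RPursuit:*

1. **Set** all actions active.
2. **For** $j=r,r-1,\dots,2$, perform *stage $j$*:

   **Repeat**

   (a) If every active action has been chosen $n_j$ times in total, retire the lowest-ranked active action. Call this a *cut*, and call the estimate of that action the *level* of the cut.

   (b) Otherwise choose a least-chosen active action. If it now ranks below some retired action, retire it.

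   **Until** one action has been retired.
3. **Until** $K$ responses have been received, choose the current leader, whether retired or not.
4. **Set** $p_{\ell(K)}(k)=1$ for all $k\ge K$.

The action retired in stage $j$ has been chosen at most $n_j$ times, and the last active action at most $n_2\le n_1$ times. Hence step 2 ends before the deadline.

After each pass through (a) or (b), all active actions rank above all retired ones. The test in (b) therefore asks whether the chosen action has left the first $j$ places, and stage $j$ needs only those places.

If $n_{q+1}=\dots=n_r$, stages $r,\dots,q+1$ amount to choosing every action $n_r$ times and keeping the top $q$ active. In that case the algorithm is of order $q$.

### B. Analysis of Algorithm RPursuit

The first lemma is deterministic. It shows that an error forces a large pool of suboptimal responses to look at least as good as the optimal action. The second bounds the probability of this event.

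*Lemma 4.1:* Suppose that $\ell(K)\ne m$. There are $J\in\{2,\dots,r\}$ and integers $s_1,\dots,s_r\in[0,K]$ such that, with $t=s_m$ and $s=\sum_{i\ne m}s_i$,

$$s\ge n_J,\qquad t\ge n_J,\qquad s+t\ge n_1+\dots+n_J. \tag{4.1}$$

Moreover, the pooled average of the first $s_i$ responses of the actions $i\neq m$ is at least the average of the first $t$ responses of $m$.

*Proof:* Stage $r$ ends with a cut. From then on, during step 2:

- the levels of successive cuts are nondecreasing;
- between passes, every active estimate is at least the latest level;
- every retired estimate is at most the latest level.

The first two facts hold because active actions rank above retired ones. The third follows by induction, since an action retired in (b) ranks below one retired earlier.

Let $x=\hat d_m(K)$. In step 3 only the leader's estimate changes, so the second largest estimate never increases. It starts at the level of the last cut. It ends at a value at least $x$, because $m$ is not the final leader. Consequently:

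$(*)$ The last cut has level at least $x$, and any action chosen in step 3 has estimate at least $x$ just before it is chosen.

Let $J$ be the stage of the earliest cut whose level is at least $x$. Let $A$ be the set of the $J$ actions active in that stage. At that cut, each has been chosen $n_J$ times and has estimate at least $x$.

An action outside $A$ was retired when the latest level was below $x$, so its estimate is below $x$. By $(*)$ it is never chosen again. It follows that $m\in A$ and

$$\sum_{i\in A}Y_i(K)\ge K-\sum_{j>J}n_j\ge n_1+\dots+n_J+r. \tag{4.2}$$

Put $s_m=Y_m(K)$, and $s_i=0$ for $i\notin A$. For $i\in A\setminus\{m\}$ there are two cases.

- If $i$ is never chosen after stage $J$, put $s_i=Y_i(K)=n_J$. These responses average at least $x$.
- Otherwise put $s_i=Y_i(K)-1\ge n_J$. Just before its last choice, $i$ was either active in a later stage or the leader in step 3. In both cases its first $s_i$ responses average at least $x$.

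The pooled average is therefore at least $x$. Since $J\ge2$, the first two inequalities of (4.1) hold, and (4.2) gives the third. □

*Lemma 4.2:* Let $0\le d\le1-\theta$ and $s,t\ge1$. Take $s+t$ independent variables in $[0,1]$. Let $U$ be the average of $s$ of them, each with mean at most $d$. Let $V$ be the average of the other $t$, each with mean $a=d+\theta$. Then

$$\operatorname{Prob}\{U\ge V\}\le e^{-h(s,t)}.$$

*Proof:* First let $0<d<1-\theta$. For $\lambda>0$, Markov's inequality and convexity of the exponential give, as in [15],

$$\operatorname{Prob}\{U\ge V\}\le(1-d+de^{\lambda/s})^s\,(1-a+ae^{-\lambda/t})^t .$$

Write $\psi(x)=\ln\frac x{1-x}$. Choose $y\in(d,a)$ and $\lambda$ so that

$$\lambda=s(\psi(y)-\psi(d))=t(\psi(a)-\psi(y)).$$

The bound becomes $\big(\frac{1-d}{1-y}\big)^s\big(\frac{1-a}{1-y}\big)^t$. Since

$$\operatorname{kl}(y,b)=y(\psi(y)-\psi(b))+\ln\frac{1-y}{1-b},$$

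this equals $\exp(-s\operatorname{kl}(y,d)-t\operatorname{kl}(y,a))$, which is at most $e^{-h(s,t)}$.

For $d\in\{0,1-\theta\}$, replace each variable, independently with probability $\eta$, by $(1-\theta)/2$ in the first group and by $(1+\theta)/2$ in the second. Apply the case just proved and let $\eta\to0$. □

*Theorem 4.1:* Fix $r\ge2$ and $1\le q\le r-1$. Given a regular vector $\mathbf w$ and $K>2r$, run RPursuit with $n_j=\lceil(K-2r)w_j\rceil$. This automaton is of order $q$.

i) If $\mathbf w$ attains (2.3), then for all $\pi\in\Omega_\theta$,

$$\operatorname{Prob}\{\ell(K)\ne m\}\le(K+1)^r\,e^{-(K-2r)E}.$$

ii) If $\mathbf w$ is the normalized vector (2.6), which does not depend on $\theta$, then for every problem $\pi$,

$$\operatorname{Prob}\{\ell(K)\ne m\}\le(K+1)^r\exp\Big(-\frac{2\theta(\pi)^2(K-2r)}{C_{r,q}}\Big).$$

iii) For every $\theta\in(0,1)$ and $0<\epsilon\le1/2$,

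$$\lim_{\delta\to0}\frac{K_q(\epsilon,\delta,\theta)}{\ln(1/\delta)}=\frac1{E_{r,q}(\theta)},\qquad (1-\theta^2)\frac{C_{r,q}}{2\theta^2}\le\frac1{E_{r,q}(\theta)}\le\frac{C_{r,q}}{2\theta^2}. \tag{4.3}$$

*Proof:* The quotas are positive, nonincreasing and equal from index $q+1$ on. Their sum is at most $K-r$. So the algorithm is well defined and of order $q$.

Suppose that $s,t,J$ satisfy (4.1). The point $(s,t)$ lies on the segment from $(s+t-n_J,\,n_J)$ to $(n_J,\,s+t-n_J)$. By Lemma 2.1,

$$h(s,t)\ge h(s+t-n_J,\,n_J)\ge h(n_1+\dots+n_{J-1},\,n_J)\ge(K-2r)\,h(W_{u(J)},w_J).$$

Let $\pi\in\Omega_\theta$. For each fixed vector $(s_1,\dots,s_r)$, Lemma 4.2 with $d=d_m-\theta$ applies to the comparison of averages in Lemma 4.1. There are at most $(K+1)^r$ such vectors, so

$$\operatorname{Prob}\{\ell(K)\ne m\}\le(K+1)^r\exp\Big(-(K-2r)\min_{J\ge2}h(W_{u(J)},w_J)\Big).$$

This proves i). Part ii) follows from (2.5) and Lemma 2.2 ii), on letting $\theta\uparrow\theta(\pi)$.

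For $c>1/E$ and $K=\lceil c\ln(1/\delta)\rceil$, the bound in i) is below $\delta$ once $\delta$ is small. Step 4 then gives (2.1). Together with Lemma 2.2 i) and Theorem 3.1, this proves the limit in iii). The two inequalities follow from (2.5) and Lemma 2.2 ii). □

## V. Arbitrary Automata: Unknown Size

We now allow an automaton to use the responses in any way, but do not tell it the size of the problem.

*Definition 5.1:* Fix $r$ and $\epsilon$. A sequence of automata, one for each deadline $K$, *has constant* $C\in(0,\infty)$ if, for every problem $\pi$,

$$\limsup_{K\to\infty}\frac1K\ln\operatorname{Prob}_\pi\{p_m(K)\le1-\epsilon\}\le-\frac{2\theta(\pi)^2}{C}. \tag{5.1}$$

We use the following standard inequality [16, Lemma 1]. Consider two Bernoulli problems with mean vectors $\mathbf x,\mathbf d\in(0,1)^r$, and an event $F$ determined by the seed and the first $K$ instants. Then

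$$\sum_i\mathbb E_{\mathbf x}[Y_i(K)]\operatorname{kl}(x_i,d_i)\ge\operatorname{kl}\big(\operatorname{Prob}_{\mathbf x}(F),\operatorname{Prob}_{\mathbf d}(F)\big). \tag{5.2}$$

We also use the elementary bound $\operatorname{kl}(a,b)\ge a\ln(1/b)-\ln2$.

*Theorem 5.1:* For every $r\ge2$ and $0<\epsilon\le1/2$, the least constant of any sequence of automata is $S_r$. The lower bound holds even if (5.1) is required only for Bernoulli problems.

*Proof:* Theorem 4.1 ii), with $q=r-1$, attains $S_r$.

Conversely, suppose that a sequence has constant $C$. Fix $0<\eta<1/2$ and take the Bernoulli problem with means

$$x_i=\tfrac12-\eta^{2(r-i+1)},\qquad 1\le i\le r .$$

Its optimal action is $1$. By (5.1), the events $F_K=\{p_1(K)>1-\epsilon\}$ satisfy $\operatorname{Prob}_{\mathbf x}(F_K)\to1$. Pass to a subsequence on which $\mathbb E_{\mathbf x}[Y_i(K)]/K\to w_i$ for all $i$. By Lemma 2.2 ii) with $q=r-1$, some $j\ge2$ has

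$$g(W_{j-1},w_j)\le1/S_r .$$

Put $\vartheta=\eta^{2(r-j)+1}$, so that $\vartheta\le\eta$. We have $0\le\frac12-x_i\le\eta\vartheta$ for $i\le j$, and $\frac12-x_i\ge\vartheta/\eta$ for $i>j$. Let $a=w_j/W_j$, with $a=0$ if $W_j=0$. Define a second Bernoulli problem by

$$d_i=\tfrac12-a\vartheta\quad(i<j),\qquad d_j=\tfrac12+(1-a)\vartheta,\qquad d_i=x_i\quad(i>j).$$

It has optimal action $j$ and size $\vartheta$, and $F_K$ implies $p_j(K)\le1-\epsilon$. Divide (5.2) by $K$ and pass to the limit, using (5.1) for $\mathbf d$. With (2.2), this gives

$$\begin{aligned}
\frac{2\vartheta^2}{C}&\le\sum_{i\le j}w_i\operatorname{kl}(x_i,d_i)\\
&\le\frac{2\vartheta^2}{1-4\eta^2}\Big[W_{j-1}(a+\eta)^2+w_j(1-a+\eta)^2\Big]\\
&\le\frac{2\vartheta^2}{1-4\eta^2}\Big[g(W_{j-1},w_j)+3\eta\Big].
\end{aligned}$$

Hence $1/C\le(1/S_r+3\eta)/(1-4\eta^2)$. Letting $\eta\to0$ gives $C\ge S_r$. □

*Remark 5.1:* For Gaussian responses with common variance $\sigma^2$, the same proof gives the optimal exponent $\theta(\pi)^2/(2\sigma^2S_r)$. Lemma 4.1 does not use boundedness. The bound of Lemma 4.2 becomes $\exp(-\theta^2g(s,t)/(2\sigma^2))$, and $\operatorname{kl}(x_i,d_i)$ becomes $(x_i-d_i)^2/(2\sigma^2)$. This solves the minimax problem of [10], [11] for the complexity measure $\theta(\pi)^{-2}$ and every number of actions.

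## VI. Discussion

The recursion for $S_j$ can be written as

$$S_r=r+1+\sum_{j=1}^{r-1}\frac1{S_j-1}.$$

Thus $S_j-1\ge j$, strictly for $j\ge2$, and in turn $S_j-1\le j+H_{j-1}$. Since $\sum_jH_j/j^2$ converges, $S_r=r+\ln r+O(1)$. Using $H_n\le2\sqrt n-1$, we obtain for $r\ge3$

$$S_r<r+1+H_{r-1}\le r+2\sqrt{r-1}=C_{r,1}.$$

Table I lists the constants. An entry $C$ corresponds to about $C\ln(1/\delta)/(2\theta^2)$ iterations, when first $\delta\to0$ and then $\theta\to0$.

**TABLE I**

| $r$ | Uniform sampling | Best of order 1 | Best of order 2 | Optimized guarantee of [8] | Best of order $r-1$ |
|---|---|---|---|---|---|
| 2 | 4 | 4 | – | 4 | 4 |
| 3 | 6 | 5.828 | 5.333 | 5.500 | 5.333 |
| 4 | 8 | 7.464 | 6.667 | 6.833 | 6.564 |
| 5 | 10 | 9 | 8 | 8.083 | 7.744 |
| 10 | 20 | 16 | 14.667 | 13.829 | 13.317 |

The bounds of [1] multiply $r\theta^{-2}\ln(1/\delta)$ by a further logarithm. They also carry a factor of order $\ln(1/\epsilon)$ for CPursuit and of order $r$ for DPursuit. By (4.3), as $\delta\to0$ none of these extra factors is forced by observing only the leader. The remaining coefficient $1/E_{r,1}(\theta)$ cannot be reduced by any step size, discretization or stopping rule based on the leaders. For $q=1$, the hard problem in Lemma 3.2 has only two noisy actions, yet the automaton must pay for all $r$.

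The optimal automaton of order $1$ is simple. With the weights (2.6), it initializes each estimate from about $K/(r-1+\sqrt{r-1})$ responses and then pursues the leader with step size one. This reverses the design in [1], where the initialization is short and the steps are small.

The sharpness of our bounds is asymptotic, with $r$ fixed. The factor $(K+1)^r$ makes the finite bounds loose at moderate confidence. We make no optimality claim among automata that both know $\theta$ and read the numerical responses.

## VII. Conclusion

Rajaraman and Sastry proposed the size of a problem as a counterpart of the dimension that governs sample complexity in PAC learning. For bounded responses and $\epsilon\le1/2$, we have found the exact high-confidence complexity as a function of the size, for automata that see the leader or any fixed number of leading places. When the size is unknown, the ranking alone attains the optimal constant $S_r$ in (5.1), and reading the numerical responses cannot improve it.

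## References

[1] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, no. 4, pp. 590–598, 1996.

[2] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, no. 3, pp. 795–805, 2012.

[3] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 1, pp. 284–294, 2020.

[4] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

[5] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *J. Mach. Learn. Res.*, vol. 5, pp. 623–648, 2004.

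[6] A. Hassidim, R. Kupfer, and Y. Singer, "An optimal elimination algorithm for learning a best arm," arXiv:2006.11647, 2020.

[7] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *Proc. Conf. Learning Theory*, 2010.

[8] G. Imbens, C. Qin, and S. Wager, "Admissibility of completely randomized trials: A large-deviation approach," arXiv:2506.05329, 2025.

[9] M. Khair and J. Komiyama, "Rethinking successive rejects algorithms," arXiv:2610.22051, 2026.

[10] J. Komiyama, T. Tsuchiya, and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification," arXiv:2206.04646, 2022.

[11] J. Komiyama, K. Jang, and J. Honda, "Rate-optimal design for anytime best arm identification," arXiv:2510.23199, 2025.

[12] Z. Li, W. Fan, and L. J. Hong, "The (surprising) sample optimality of greedy procedures for large-scale ranking and selection," *Management Sci.*, vol. 71, 2025.

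[13] P. Glynn and S. Juneja, "A large deviations perspective on ordinal optimization," in *Proc. Winter Simulation Conf.*, 2004.

[14] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Stat. Assoc.*, vol. 58, pp. 13–30, 1963.

[16] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, no. 1, pp. 1–42, 2016.
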